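\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\Mix}{Mix}
\DeclareMathOperator{\Comp}{Comp}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\V}{\mathcal{V}}

\title{Approximate Resilient Average Consensus in Polynomial Time\\ on Robust Networks of Known Size and Unknown Topology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how accurately the benign agents of a synchronous directed network can average their initial vectors in $\R^d$ when each of them has at most $F$ Byzantine in-neighbors. The agents know their own labels, the network size $N$, the bound $F$, a robustness level $r\geq 2F+1$ of the network, and a bound $c$ on the norm of the initial states. They do not know the topology. Let $\varepsilon(s)$ be the largest fraction of agents that can be left out of a nonempty set whose members each have at most $s$ in-neighbors outside it. No algorithm has worst-case error below $c\,\varepsilon(F)$. We give a deterministic algorithm whose error, in any chosen $\ell_p$ norm, is
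\[
O\Big(c\,\varepsilon(s)+c\,\frac{F}{s}\log^{5/2}(N+d)\Big)\qquad\text{simultaneously for all }1\leq s\leq r.
\]
It reaches this accuracy with polynomially many steps and real arithmetic operations. Thus one graph parameter decides whether accurate resilient averaging is possible, up to a polylogarithmic factor in the fault bound. The main tool is a local mixing rule under which the weight of forged data stays small over polynomially many steps. On strongly connected networks, if an upper bound on the error guarantee is known, a variant also returns the exact average in the absence of faults. The guarantees are informative only when $r$ exceeds $F\log^{5/2}(N+d)$ by a large constant.
\end{abstract}

\section{Introduction}

Averaging is a basic operation of networked systems. Sensor fusion, load balancing and decentralized learning all require the agents to agree on the mean of their data, and an arbitrary common value will not do. Linear consensus protocols compute this mean on very sparse networks, but one misbehaving agent can move their outcome anywhere.

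One line of research therefore asks only for an agreement in, or near, the convex hull of the benign initial states. For scalars, LeBlanc et al.~\cite{leblanc} achieve this on $(2F+1)$-robust networks, where each benign agent has at most $F$ faulty in-neighbors. For vectors, the safe-point algorithms of \cite{mendes,vaidya,yan} need a redundancy proportional to $dF$, which input-dependent relaxations can reduce on complete graphs \cite{xiang}. Safe points can now be computed in randomized polynomial time \cite{hajiaghayi}. However, hull validity says nothing about where in the hull the agreement lies. Yan, Li, Mo and Wen~\cite{yan} address this with a switching rule that returns the exact average when no agent is faulty. Under attack, their rule bounds only the distance to the hull, by a quantity that grows with the mixing time of the network. They leave a tighter bound as an open problem.

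A second line of research retains the average under attack, at the price of further assumptions. The observer-based methods of \cite{sundaram,pasqualetti} use a model of the whole network and a bound on the total number of faults. Reliable broadcast under locally bounded faults is characterized in \cite{pagourtzis}, where the most resilient protocol uses the topology and enumerates paths. Dibaji, Safi and Ishii~\cite{dibaji} retrieve every initial state by certified propagation, which requires each single value to spread through groups of $F+1$ witnesses. Yuan and Ishii~\cite{yuan} use two-hop information against faulty agents that send identical messages to all neighbors. Robust gossip \cite{gaucher} tolerates Byzantine agents on undirected graphs whose algebraic connectivity dominates the local fault weight, with a bias bound that deteriorates as the spectral gap closes. The authors of \cite{gaucher} point out that other graph quantities might give better guarantees.

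These results leave open on which networks the average can be approximated efficiently under locally bounded Byzantine faults. The obstacle is accumulation. An agent that averages $r$ messages gives weight $F/r$ to forged ones, and this loss recurs at every hop. We overcome this obstacle for synchronous networks whose agents know their labels, $N$, $F$, $r$ and the input bound $c$. The contributions are as follows.

1) We let the agents exchange weighted lists of reported initial states, and we construct a rule for mixing $q$ such lists, of which $F$ may be forged. After polynomially many applications of the rule, in any order, the forged weight is still $O\big((F/q)\log^{5/2}(N+d)\big)$ (Theorem~\ref{thm:safe}).

2) Two algorithms are built on this rule. The first reaches an agreement near the benign hull on every $r$-robust network (Theorem~\ref{thm:hull}). The second approximates the benign average, and its guarantee is our main result (Theorem~\ref{thm:main}). With $\varepsilon(s)$ as in the abstract and $\Lambda=O(\log^{5/2}(N+d))$, its worst-case error satisfies
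\begin{equation}\label{eq:intro}
c\,\varepsilon(F)\ \leq\ \text{error}\ \leq\ c\min_{1\leq s\leq r}\Big(2\varepsilon(s)+\frac{2\Lambda F}{s}+\frac7N\Big).
\end{equation}
The left inequality holds for every algorithm, even one that knows the topology. Neither the diameter nor the spectral gap appears in \eqref{eq:intro}.

3) On strongly connected networks, given an upper bound on the error guarantee, the algorithm can be made exact in the absence of faults, as sought in \cite{yan} (Theorem~\ref{thm:exact}). We also exhibit networks of in-degree $p$ on which its error is within a polylogarithmic factor of the lower bound $cF/p$, although certified propagation stalls and the algebraic connectivity can be far below $F$.

Running times are counted in real arithmetic, and the constants and polynomial degrees are large. The results establish what is achievable in polynomial time and are not proposed as a practical protocol.

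Section~\ref{sec:pre} gives the preliminaries, and Section~\ref{sec:form} states the problem and the lower bound. Section~\ref{sec:general} introduces the mixing rule. Sections~\ref{sec:alg1} and~\ref{sec:alg2} present the algorithms, Section~\ref{sec:example} treats the example, and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:pre}

\subsection{Graph theory}

Let $\mathcal G=(\V,\mathcal E)$ be a fixed digraph with $\V=\{1,\dots,N\}$ and $N\geq5$. The set of in-neighbors of agent $i$ is $\mathcal N_i^+$.

\begin{definition}[\cite{leblanc}]
A set $T\subseteq\V$ is \emph{$r$-reachable} if some member of $T$ has at least $r$ in-neighbors outside $T$. The digraph is \emph{$r$-robust} if, of any two disjoint nonempty sets, at least one is $r$-reachable.
\end{definition}

Adapting a term of Morris~\cite{morris}, we call a nonempty set \emph{$s$-cohesive} if each of its members has at most $s$ in-neighbors outside it. For $s\geq0$ and $1\leq n\leq N$, define
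\begin{equation}
\varepsilon(s)\triangleq\max_{T\ s\text{-cohesive}}\Big(1-\frac{|T|}{N}\Big),\qquad
\rho(n)\triangleq\min_{1\leq|T|\leq n}\ \max_{i\in T}|\mathcal N_i^+\setminus T|.
\end{equation}
The two functions carry the same information, since
\begin{equation}\label{eq:inverse}
\rho(n)\leq s\iff n\geq(1-\varepsilon(s))N.
\end{equation}
Note that $\rho(N)=0$. Of two disjoint sets, one has at most $N/2$ members, so $\mathcal G$ is $\rho(\lfloor N/2\rfloor)$-robust.

\subsection{Attack model}

The agents are partitioned into a nonempty benign set $\B$ and a faulty set $\mathcal F$. We use the $F$-local condition of \cite{leblanc} with $F\geq1$:
\[
|\mathcal N_i^+\cap\mathcal F|\leq F\qquad\text{for every }i\in\B.
\]
Faulty agents are Byzantine. They know the graph and all states, may collude, and may send different messages to different neighbors. At each synchronous step, an agent receives at most one message on each incoming link.

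In \cite{yan} the local condition is imposed at faulty agents as well. Our upper bounds cover that model a fortiori. Proposition~\ref{prop:lower} uses the model stated here.

\subsection{Notations}

We fix a norm on $\R^d$ that the agents can evaluate and that satisfies $\|x\|_\infty\leq\|x\|\leq d\|x\|_\infty$. This includes every $\ell_p$ norm. The $j$-th standard basis vector is $e_j$. The following parameters are used throughout:
\begin{equation}\label{eq:param}
D\triangleq N+d,\qquad L\triangleq\lceil2\log_2N\rceil+2,\qquad m\triangleq\lceil60\ln D\rceil,\qquad \Lambda\triangleq960\,mL^{3/2}.
\end{equation}
Thus $D\geq6$ and $\Lambda=O(\log^{5/2}D)$.

\section{Problem Formulation}\label{sec:form}

Agent $i$ has a state $x^i(k)\in\R^d$ at time $k$. Let $\Xi(0)$ be the convex hull of the benign initial states, and let
\[
\bar x_\B\triangleq\frac1{|\B|}\sum_{i\in\B}x^i(0).
\]

\begin{assumption}\label{ass}
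The network is $r$-robust with $r\geq2F+1$, the faults are $F$-local, and $\|x^i(0)\|\leq c$ for all $i\in\B$. Each benign agent knows its own label and the numbers $N$, $F$, $r$ and $c$.
\end{assumption}

\begin{definition}
The benign agents achieve:
\begin{enumerate}
\item \emph{agreement}, if their states converge to a common limit;
\item \emph{$\delta$-validity} \cite{yan}, if their states are always within distance $\delta$ of $\Xi(0)$;
\item \emph{error at most $\delta$}, if the common limit is within distance $\delta$ of $\bar x_\B$.
\end{enumerate}
\end{definition}

A standard indistinguishability argument limits the achievable error.

\begin{proposition}\label{prop:lower}
On any digraph, every algorithm that achieves agreement under $F$-local attacks has worst-case error at least $c\,\varepsilon(F)$ over initial states of norm at most $c$. If the algorithm is exact in the absence of faults, its worst-case error is at least $2c\,\varepsilon(F)$. Both statements hold even if the agents know $\mathcal G$.
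\end{proposition}

\begin{proof}
Take an $F$-cohesive set $T$ with $|T|=(1-\varepsilon(F))N$ and a vector $x$ of norm $c$. Give the initial state $x$ to the members of $T$ and $-x$ to the others, and let everyone follow the algorithm. This execution is allowed both with $\B=\V$ and with $\B=T$. The two benign averages are $2c\,\varepsilon(F)$ apart, while the limit is the same.
\end{proof}

In all algorithms and proofs below, we rescale so that $c=1$.

\section{Sufficient Conditions on Limiting the Forged Weight}\label{sec:general}

This section defines the messages of our algorithms and two operations on them. It then gives conditions, independent of the graph, under which the messages contain little forged data.

\subsection{Ledgers}

A \emph{record} is a vector $\xi=(e_j,x)\in\R^N\times\R^d$ with $\|x\|\leq1$. It claims that agent $j$ started from $x$. The \emph{genuine record} of a benign agent $i$ is $\xi^i\triangleq(e_i,x^i(0))$. Records are not authenticated, so faulty agents can forge them under any label. Let $\mathcal A\subset[-1,1]^D$ be the convex hull of all records, that is, the product of the probability simplex and the unit ball.

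Consider finitely supported real functions $\mu$ whose coordinates are the pairs $(h,\xi)$, with a \emph{level} $h\in\{0,\dots,L-2\}$ and a record $\xi$, and one further coordinate $\bot$ of level $L-1$. Put
\[
\lev(\mu)\triangleq\sum_{h,\xi}h\,\mu(h,\xi)+(L-1)\mu(\bot),\qquad
\|\mu\|_*^2\triangleq\sum_{h,\xi}2^h\mu(h,\xi)^2+\mu(\bot)^2,
\]
and let $\langle\cdot,\cdot\rangle$ be the inner product that induces $\|\cdot\|_*$.

\begin{definition}
A \emph{ledger} is such a function $\mu$, together with a \emph{summary} $a\in\R^D$, satisfying:
\begin{enumerate}
\item[L1:] the entries of $\mu$ are nonnegative and sum to one;
\item[L2:] each level $h\leq L-2$ has at most $2^h$ nonzero entries;
\item[L3:] $\|\mu\|_*\leq1+2\lev(\mu)$;
\item[L4:] $a-\sum_{h,\xi}\mu(h,\xi)\,\xi\in\mu(\bot)\,\mathcal A$.
\end{enumerate}
The \emph{unit ledger} of agent $i$ has weight one at $(0,\xi^i)$ and summary $\xi^i$.
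\end{definition}

A ledger consists of $O(N^2d)$ numbers, and a receiver can check L1--L4. Every ledger has $a\in\mathcal A$ and $\|\mu\|_*\leq2L-1$. A convex combination of ledgers, applied to the summaries as well, preserves all the conditions except L2.

\subsection{Compression and mixing}

\emph{Compression} restores L2. Given a convex combination $\mu$ of ledgers, process the levels $h=0,\dots,L-2$ in order. If level $h$ has more than $2^h$ nonzero entries, let $\vartheta$ be its $(2^h+1)$-th largest entry. For every $\xi$, move the weight $\min\{\mu(h,\xi),\vartheta\}$ from $(h,\xi)$ to $(h+1,\xi)$, or to $\bot$ if $h=L-2$. The summary is unchanged. The result is denoted by $\Comp(\mu)$. Each stage is the reduction step of the Misra--Gries summary \cite{misra,agarwal}, with the removed weight passed to the next level.

\emph{Mixing} takes a list of ledgers $\mu_1,\dots,\mu_q$ with $q\leq N$. Let $\gamma\triangleq1/(2D^6)$ and $\tau\triangleq\min\{m/q,1/4\}$. For positive weights $w_1,\dots,w_q$, define the $q\times q$ matrices
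\begin{equation}\label{eq:gram}
G_{uv}\triangleq w_uw_v\big(\langle\mu_u,\mu_v\rangle+\gamma^2\mathbf 1_{u=v}\big),\qquad H\triangleq G(I+G)^{-1}.
\end{equation}
Start with $w_u=1/\gamma$ for all $u$. While some $H_{uu}$ exceeds $4\tau$, halve the first such $w_u$. Then return
\[
\Mix(\mu_1,\dots,\mu_q)\triangleq\Comp\Big(\frac{\sum_uw_u\mu_u}{\sum_uw_u}\Big).
\]
The numbers $H_{uu}$ are regularized leverage scores. Balancing leverage scores by reweighting is a known device \cite{forster,cohen}, and a related normalization is used to compute centerpoints in \cite{cherapanamjeri}. The next lemma is proved in Appendix~\ref{app:ops}.

\begin{lemma}\label{lem:ops}
(1) If $\mu$ is a convex combination of ledgers, then $\mu'=\Comp(\mu)$ is a ledger. With $\omega\triangleq\lev(\mu')-\lev(\mu)\geq0$, we have $\|\mu'-\mu\|_*\leq2\omega$, and the total weight on any set of at most $N$ records decreases by at most $\omega/N$.

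(2) Mixing stops after $O(q\log D)$ halvings, and then $\tau<H_{uu}\leq4\tau$ for all $u$.
\end{lemma}

We can now state the result on which both algorithms rest. Its proof is in Appendix~\ref{app:safe}.

\begin{theorem}\label{thm:safe}
Let $S\subseteq\B$ and $1\leq q\leq N$. Consider a sequence of at most $D^6$ ledgers, each satisfying one of the following conditions:
\begin{enumerate}
\item[\rm C1:] {\rm(Source)} It is the unit ledger of an agent in $S$.
\item[\rm C2:] {\rm(Combination)} It is the compression of a convex combination of earlier members.
\item[\rm C3:] {\rm(Mixing)} It is the mix of a list of between $q$ and $N$ ledgers, all but at most $F$ of which are earlier members. The remaining ledgers in the list are arbitrary.
\end{enumerate}
Then every member has weight at least $1-\Lambda F/(2q)$ on the records $\{\xi^i:i\in S\}$.
\end{theorem}

A single plain average can already admit a forged weight of $F/q$. Theorem~\ref{thm:safe} says that $D^6$ successive mixes cost only a polylogarithmic factor more.

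The proof uses a maximum principle. An exact safe point satisfies one for every linear function, and this is why it needs a number of inputs proportional to the dimension. We need it for just one function: a large multiple of the forged weight, minus a multiple of the level, plus a random linear term. The random term makes it very unlikely that $F$ inputs outweigh the others. The level pays for the changes made by compression. Both extra terms are polylogarithmically bounded, so the forged weight must be small. Randomness appears only in the proof.

\section{Resilient Consensus Algorithm 1}\label{sec:alg1}

Algorithm~\ref{alg:one} makes the summaries of the benign agents nearly equal. As in \cite{yan}, an agent sorts the received messages by one coordinate and computes auxiliary points from subsets of fixed size at the two ends. Coordinates are treated one at a time, as in \cite{mendes}. Extreme values spread for $N$ steps before a midpoint is taken, as in \cite{charron}. Let
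\[
\eta\triangleq D^{-8},\qquad P\triangleq\lceil8\log_2D\rceil+1.
\]

\begin{algorithm}[ht]
\caption{Agreement on ledgers, for benign agent $i$}\label{alg:one}
The agent starts with a ledger. For $\ell=1,\dots,D$, it performs Steps 1--2. The \emph{value} of a ledger is the entry $a_\ell$ of its summary, and $k$ counts communication steps since the start of this algorithm.
\begin{enumerate}
\item Repeat the following phase $P$ times.
\begin{enumerate}
\item Make a \emph{lower} and an \emph{upper} copy of the current ledger.
\item For $N$ steps, send both copies to the out-neighbors and update them as follows.
\begin{itemize}
\item Discard a received copy unless it is a ledger and $|a_{\ell'}-\bar a^i_{\ell'}|\leq k\eta$ for all $\ell'<\ell$.
\item Sort the remaining lower copies by increasing value. If the one of rank $r-F$ exists and has a smaller value than the own lower copy, replace the latter by the mix of those of ranks $F+1,\dots,r-F$.
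\item Do the same for the upper copies, with the order reversed.
\end{itemize}
\item Replace the current ledger by the compression of the midpoint of the two copies.
\end{enumerate}
\item Store the value of the current ledger as $\bar a^i_\ell$.
\end{enumerate}
\end{algorithm}

We also use a \emph{scalar version} of the phase in Step 1. There, ledgers are replaced by real numbers and mixing by the arithmetic mean, with no discarding or compression.

\subsection{Performance analysis}

The following lemma is proved in Appendix~\ref{app:agree}.

\begin{lemma}\label{lem:agree}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:one} takes $DPN$ steps, after which any two benign summaries differ by at most $D^{-3}$ in each entry. A phase of the scalar version keeps the benign values in their previous range and at least halves the length of that range.
\end{lemma}

Every mix in Algorithm~\ref{alg:one} has $r-2F$ inputs, of which at most $F$ come from faulty agents. Since $P\leq D^2$, the benign agents create at most
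\begin{equation}\label{eq:count}
DP(2N^2+N)\leq3D^5
\end{equation}
ledgers. Theorem~\ref{thm:safe} therefore applies.

\begin{theorem}\label{thm:hull}
Under Assumption~\ref{ass}, let each benign agent run Algorithm~\ref{alg:one} from its unit ledger while keeping its state fixed. Let it then adopt the last $d$ entries of its summary as its state, and repeat the scalar phase on each entry forever. The benign agents achieve agreement exponentially fast, and $\delta$-validity holds with $\delta=c\,(2\Lambda F/r+1/N)$.
\end{theorem}

\begin{proof}
If $r\geq4F$, Theorem~\ref{thm:safe} with $S=\B$ and $q=r-2F\geq r/2$ bounds the weight outside the genuine records by $\Lambda F/r$. If $r<4F$, this bound is trivial. By L4, each adopted state is within $2\Lambda F/r$ of $\Xi(0)$. By Lemma~\ref{lem:agree}, the later states converge exponentially to a common point and stay in the bounding box of the adopted states. This box has diameter at most $dD^{-3}\leq1/N$.
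\end{proof}

\section{A Modification of Algorithm 1}\label{sec:alg2}

Algorithm~\ref{alg:one} may place almost all weight on a few benign agents. However, the first $N$ entries of the common summary tell each agent how much weight its own label has received. Algorithm~\ref{alg:two} uses this feedback. It runs Algorithm~\ref{alg:one} repeatedly, and an agent stops offering its record once it has received its share.

\begin{algorithm}[ht]
\caption{Resilient average consensus, for benign agent $i$}\label{alg:two}
The agent sets $A^i=0\in\R^D$ and keeps its state fixed until Step 2.
\begin{enumerate}
\item For each epoch $j=1,\dots,N^2$:
\begin{enumerate}
\item The agent is a \emph{source} in this epoch if the $i$-th entry of $A^i$ satisfies $A^i_i<N$.
\item For each $q=1,\dots,r-2F$, run a separate \emph{flood} of $N$ steps. Initially only the sources are informed, and they hold their unit ledgers. Informed agents send their ledgers at every step. An uninformed agent that receives at least $q$ ledgers in one step mixes $q$ of them and becomes informed.
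\item Take the ledger from the flood with the largest $q$ in which the agent was informed. If there is none, take the unit ledger.
\item Run Algorithm~\ref{alg:one} from this ledger. Call the result $\mu^i_j$, and add its summary to $A^i$.
\end{enumerate}
\item Adopt the last $d$ entries of $A^i/N^2$ as the state, and repeat the scalar phase on each entry forever.
\end{enumerate}
\end{algorithm}

Step 1 ends at a time $k_0\leq N^2(N^2+DPN)=O(N^3D\log D)$. Each message contains $O(N^2d)$ numbers. Each step needs a number of arithmetic operations, comparisons and norm evaluations that is polynomial in $N$ and $d$.

\subsection{Performance analysis}

\subsubsection{Performance in the presence of faulty nodes}

Define
\begin{equation}\label{eq:Gamma}
\Gamma\triangleq\frac1N\sum_{n=1}^N\varphi_n,\qquad
\varphi_n\triangleq\min\Big\{1,\frac{\Lambda F}{\min\{r,\rho(n)\}}\Big\},
\end{equation}
where $\varphi_n=1$ if $\rho(n)=0$. For comparison, \eqref{eq:inverse} shows that the quantity in Proposition~\ref{prop:lower} is
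\[
\varepsilon(F)=\frac1N\sum_{n=1}^{N-1}\mathbf 1_{\rho(n)\leq F}.
\]
The agents need not know $\rho$ or $\Gamma$.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Algorithm~\ref{alg:two} has the following properties, whatever the faulty agents do.
\begin{enumerate}
\item[\rm(1)] For each benign agent $v$, regard $N^{-2}\sum_j\mu^v_j$ as a distribution on the records and $\bot$, by summing over the levels. Its total variation distance from the uniform distribution on the genuine records is at most $\Gamma+2/N$.
\item[\rm(2)] The benign agents achieve agreement exponentially fast, and
\begin{equation}\label{eq:main}
\|x^v(k)-\bar x_\B\|\leq c\,(2\Gamma+5/N)\qquad\text{for all }v\in\B\text{ and }k\geq k_0.
\end{equation}
In particular, $\delta$-validity holds with $\delta=c\,(2\Gamma+5/N)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $v\in\B$. By Lemma~\ref{lem:agree}, between epochs we always have
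\begin{equation}\label{eq:loads}
\|A^i-A^v\|_\infty\leq N^2D^{-3}<1/N\qquad\text{for all }i\in\B.
\end{equation}

\emph{Few agents have stopped.} Consider epoch $j$, and let $n=\lceil j/N\rceil$. Let $S_j$ be the set of benign sources and $Z_j=\B\setminus S_j$. At the start of the epoch, the first $N$ entries of $A^v$ are nonnegative and sum to $j-1$. Hence \eqref{eq:loads} gives
\[
N|Z_j|\leq\sum_{i\in Z_j}A^i_i\leq j-1+|Z_j|/N\leq j,
\]
so $|Z_j|\leq n$.

\emph{The sources receive most of the weight.} We claim that $\mu^v_j$ has weight at least $1-\varphi_n$ on $\{\xi^i:i\in S_j\}$. We may assume $\min\{r,\rho(n)\}\geq4F$, since otherwise $\varphi_n=1$. Put
\[
q_n\triangleq\min\{r,\rho(n)\}-2F\geq\tfrac12\min\{r,\rho(n)\}.
\]
In the flood with parameter $q_n$, the set $U$ of uninformed benign agents lies in $Z_j$. If $U$ is nonempty, some member has at least $\rho(n)$ in-neighbors outside $U$. At least $\rho(n)-F\geq q_n$ of them are benign and informed, so this member becomes informed. The flood therefore informs all benign agents within $N$ steps.

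Consequently, each benign agent enters Algorithm~\ref{alg:one} with a ledger from a flood with $q\geq q_n$. List in order of creation the unit ledgers of $S_j$, the ledgers created by benign agents in these floods, and those they create in Algorithm~\ref{alg:one}. By \eqref{eq:count}, the list has at most $N+N^2+3D^5\leq D^6$ members. Each member satisfies C1, C2 or C3 with $S=S_j$ and $q=q_n$. Theorem~\ref{thm:safe} proves the claim.

\emph{No source receives too much.} For $i\in\B$, let $p_i$ be $N^{-2}$ times the sum of the weights of $\mu^v_j$ on $\xi^i$ over the epochs $j$ with $i\in S_j$. Each value of $n$ occurs in $N$ epochs, so the claim gives $\sum_ip_i\geq1-\Gamma$.

By L4, the weight of a ledger on $\xi^i$ is at most the $i$-th entry of its summary. After the last epoch in which $i$ is a source, $A^i_i<N+1$, and so $A^v_i<N+2$ by \eqref{eq:loads}. Thus $p_i\leq1/N+2/N^2$. The numbers $p_i'\triangleq\min\{p_i,1/N\}$ therefore satisfy
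\[
p_i'\leq\frac1{|\B|},\qquad\sum_{i\in\B}p_i'\geq1-\Gamma-\frac2N.
\]
Both distributions in (1) give weight at least $p_i'$ to $\xi^i$, which proves (1).

\emph{Accuracy and agreement.} By L4, both $x^v(k_0)$ and $\bar x_\B$ have the form
\[
\sum_{i\in\B}p_i'\,x^i(0)+\Big(1-\sum_{i\in\B}p_i'\Big)z
\]
for some $z$ in the unit ball. Their distance is thus at most $2\Gamma+4/N$. By Lemma~\ref{lem:agree}, the later states converge exponentially to a common point and remain in a box of diameter at most $dD^{-3}\leq1/N$ that contains $x^v(k_0)$. This proves \eqref{eq:main}. Validity follows because $\bar x_\B\in\Xi(0)$ and the states do not move before time $k_0$.
\end{proof}

\begin{corollary}\label{cor:char}
Under Assumption~\ref{ass}, the bounds \eqref{eq:intro} hold. Moreover, consider a sequence of networks with $c$ fixed, in which the agents know their labels, $N$, $F$ and $c$. If $\varepsilon(F)$ does not tend to zero, no algorithm has vanishing worst-case error. If the agents know an integer $s$ such that
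\[
\varepsilon(s)\to0\qquad\text{and}\qquad\frac{s}{F\log^{5/2}(N+d)}\to\infty,
\]
then Algorithm~\ref{alg:two} with $r=s$ has vanishing worst-case error.
\end{corollary}

\begin{proof}
Let $1\leq s\leq r$. By \eqref{eq:inverse}, exactly $N\varepsilon(s)+1$ indices $n$ have $\rho(n)\leq s$. All other indices have $\varphi_n\leq\Lambda F/s$. Hence $\Gamma\leq\varepsilon(s)+1/N+\Lambda F/s$, and \eqref{eq:intro} follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:lower}. The impossibility statement is Proposition~\ref{prop:lower}. Finally, once $\varepsilon(s)<1/2$, any two $s$-cohesive sets intersect, so the network is $s$-robust and $s<N$. The upper bound in \eqref{eq:intro} then tends to zero.
\end{proof}

\begin{remark}
Statement (1) of Theorem~\ref{thm:main} gives more than the mean. After one run, each benign agent can estimate the benign average of any $[0,1]$-valued function of the initial states within $\Gamma+2/N$, without further communication.
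\end{remark}

\subsubsection{Performance in the absence of faulty nodes}

Following the aim of \cite{yan}, we now remove the error when no attack takes place. In parallel with Step 1 of Algorithm~\ref{alg:two}, each agent keeps a table with one record per label. The table starts with its own record and is sent to the out-neighbors for $N$ steps. For each other label, the agent keeps the first record received. Let $y^i$ be the average of the $N$ reported states, with zero for a missing label.

From time $k_0$ on, the agent applies the scalar phases to $y^i$ as well. Writing $z^i$ for the state computed by Algorithm~\ref{alg:two}, it uses instead the state
\begin{equation}\label{eq:clip}
x^i=z^i+\frac{\lambda}{\max\{\lambda,\|y^i-z^i\|\}}\,(y^i-z^i).
\end{equation}

\begin{theorem}\label{thm:exact}
Suppose that Assumption~\ref{ass} holds, that $\mathcal G$ is strongly connected, and that the agents know a common number $\lambda\geq c\,(2\Gamma+5/N)$. With \eqref{eq:clip}, the benign agents achieve agreement with error at most $2\lambda$. If no agent is faulty, every state equals the exact average of the initial states for all $k\geq k_0$.
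\end{theorem}

\begin{proof}
By Lemma~\ref{lem:agree}, the vectors $y^i$ have a common limit, and so do the vectors $z^i$. The map \eqref{eq:clip} is continuous, which gives agreement. Since $\|x^i-z^i\|\leq\lambda$, the error bound follows from \eqref{eq:main}. Without faults, every table is complete and correct, so every $y^i$ equals the exact average and never changes. Then $\|y^i-z^i\|\leq\lambda$ by \eqref{eq:main}, and hence $x^i=y^i$.
\end{proof}

\section{Example}\label{sec:example}

We evaluate the bounds on an explicit family. Let $p>8F$ be a prime and $M\geq3$. Arrange $M$ copies of $\mathbb F_p^2$ as layers around a cycle, so that $N=Mp^2$. The in-neighbors of agent $(x,y)$ are the $p$ agents $(x+u,y+u^2)$, $u\in\mathbb F_p$, of the preceding layer.

\begin{proposition}
This network is $\lceil p/4\rceil$-robust. Every algorithm has worst-case error at least $cF/p$ on it, and Algorithm~\ref{alg:two} with $r=\lceil p/4\rceil$ has error $O\big((cF/p)\log^{7/2}(N+d)\big)$.
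\end{proposition}

\begin{proof}
Consider the agents whose first coordinate lies in a fixed set of size $F$. Every agent has exactly $F$ in-neighbors among them. Hence $\varepsilon(F)\geq F/p$, and Proposition~\ref{prop:lower} gives the lower bound.

Let $T$ be $s$-cohesive with $s<p$. Each member has an in-neighbor in $T$, so $T$ meets every layer. Let $\alpha$ be the smallest density of $T$ in a layer, and let $\alpha'\geq\alpha$ be its density in the next layer. The adjacency matrix between the two layers is a convolution on $\mathbb F_p^2$. By the evaluation of quadratic Gauss sums, its nontrivial singular values are at most $\sqrt p$. Counting the edges of $T$ between these layers gives
\[
(p-s)\alpha'\leq p\alpha\alpha'+\sqrt{p\,\alpha(1-\alpha)\alpha'(1-\alpha')}\leq\alpha'\big(p\alpha+\sqrt p\,(1-\alpha)\big).
\]
Therefore $s\geq(p-\sqrt p)(1-\alpha)\geq\frac p2(1-|T|/N)$. It follows that $\rho(n)\geq\frac p2(1-n/N)$, which gives the stated robustness. With $b=4\Lambda F/p$, we obtain
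\[
\Gamma\leq\frac1N+\int_0^1\min\{1,b/y\}\,dy\leq\frac1N+b\,(1+\ln p).
\]
Theorem~\ref{thm:main} completes the proof.
\end{proof}

For fixed $F$ and $d$, an in-degree of order $\log^4N$ thus yields vanishing error. By contrast, the equations $u+v=x$ and $u^2+v^2=y$ have at most two solutions in $\mathbb F_p^2$. So no agent hears more than two out-neighbors of a given agent, and certified propagation \cite{dibaji} stops after one hop when $F\geq2$. Also, a test vector that is constant on layers and sinusoidal around the cycle shows that the underlying undirected graph has algebraic connectivity $O(p/M^2)$. This is far below $F$ for large $M$, so the spectral condition of \cite{gaucher} fails.

\section{Conclusion}\label{sec:conclusion}

For synchronous networks of known size and robustness, with labeled agents and bounded initial states, we have related the accuracy of resilient averaging to the size of the smallest cohesive sets. A small cohesive set rules out accurate averaging. If all cohesive sets are large at a polylogarithmically higher threshold, the average can be approximated deterministically in polynomial time, without knowledge of the topology. We do not know whether this gap between the thresholds is necessary for polynomial-time algorithms. Reducing the communication cost and handling asynchronous networks also remain open.

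\begin{thebibliography}{99}
\small
\bibitem{agarwal} P.~K. Agarwal, G.~Cormode, Z.~Huang, J.~M. Phillips, Z.~Wei and K.~Yi. Mergeable summaries. \emph{ACM Trans. Database Systems}, 2013.
\bibitem{anderson} T.~W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. \emph{Proc. Amer. Math. Soc.}, 1955.
\bibitem{blm} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{charron} B.~Charron-Bost, M.~F\"ugger and T.~Nowak. Fast, robust, quantizable approximate consensus. \emph{ICALP}, 2016.
\bibitem{cherapanamjeri} Y.~Cherapanamjeri. Computing approximate centerpoints in polynomial time. \emph{FOCS}, 2024.
\bibitem{cohen} M.~B. Cohen, Y.~T. Lee, C.~Musco, C.~Musco, R.~Peng and A.~Sidford. Uniform sampling for matrix approximation. \emph{ITCS}, 2015.
\bibitem{dibaji} S.~M. Dibaji, M.~Safi and H.~Ishii. Resilient distributed averaging. \emph{American Control Conference}, 2019. See also arXiv:2107.12450.
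\bibitem{forster} J.~Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 2002.
\bibitem{gaucher} R.~Gaucher, A.~Dieuleveut and H.~Hendrikx. Unified breakdown analysis for Byzantine robust gossip. \emph{ICML}, 2025. arXiv:2410.10418.
\bibitem{hajiaghayi} M.~Hajiaghayi. Exact Tverberg partitions and colorful Carath\'eodory in polynomial time. arXiv:2612.17339, 2026.
\bibitem{leblanc} H.~J. LeBlanc, H.~Zhang, X.~Koutsoukos and S.~Sundaram. Resilient asymptotic consensus in robust networks. \emph{IEEE J. Sel. Areas Commun.}, 2013.
\bibitem{mendes} H.~Mendes and M.~Herlihy. Multidimensional approximate agreement in Byzantine asynchronous systems. \emph{STOC}, 2013.
\bibitem{misra} J.~Misra and D.~Gries. Finding repeated elements. \emph{Science of Computer Programming}, 1982.
\bibitem{morris} S.~Morris. Contagion. \emph{Review of Economic Studies}, 2000.
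\bibitem{mutny} M.~Mutn\'y, M.~Derezi\'nski and A.~Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. \emph{AISTATS}, 2020.
\bibitem{pagourtzis} A.~Pagourtzis, G.~Panagiotakos and D.~Sakavalas. Reliable broadcast with respect to topology knowledge. \emph{Distributed Computing}, 2017.
\bibitem{pasqualetti} F.~Pasqualetti, A.~Bicchi and F.~Bullo. Consensus computation in unreliable networks: a system theoretic approach. \emph{IEEE Trans. Automatic Control}, 2012.
\bibitem{sundaram} S.~Sundaram and C.~N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. \emph{IEEE Trans. Automatic Control}, 2011.
\bibitem{vaidya} N.~H. Vaidya. Iterative Byzantine vector consensus in incomplete graphs. \emph{ICDCN}, 2014. arXiv:1307.2483.
\bibitem{xiang} Z.~Xiang and N.~H. Vaidya. Relaxed Byzantine vector consensus. arXiv:1601.08067, 2016.
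\bibitem{yan} J.~Yan, X.~Li, Y.~Mo and C.~Wen. Resilient multi-dimensional consensus in adversarial environment. arXiv:2001.00937, 2020.
\bibitem{yuan} L.~Yuan and H.~Ishii. Resilient average consensus with adversaries via distributed detection and recovery. arXiv:2405.18752, 2024.
\end{thebibliography}

\appendix

\section{Proof of Lemma \ref{lem:ops}}\label{app:ops}

(1) Let $o$ be the vector of weights moved from level $h$, and let $\omega_h=\|o\|_1$. If $o\neq0$, its entries are at most $\vartheta$, and more than $2^h$ of them equal $\vartheta$. Hence
\[
\vartheta\leq2^{-h}\omega_h,\qquad\|o\|_2^2\leq\vartheta\,\omega_h\leq2^{-h}\omega_h^2.
\]
For $h<L-2$, the change made at this stage has squared norm $(2^h+2^{h+1})\|o\|_2^2\leq3\omega_h^2$. For $h=L-2$, it has squared norm $2^h\|o\|_2^2+\omega_h^2\leq2\omega_h^2$. The stage raises $\lev$ by $\omega_h$. Summing over the stages gives $\|\mu'-\mu\|_*\leq2\omega$, and so L3 is preserved.

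Only entries larger than $\vartheta$ remain nonzero at level $h$, which gives L2. Condition L1 is clear. Condition L4 is preserved because the records moved to $\bot$ belong to the convex set $\mathcal A$. Finally, a record loses weight only at the last stage, and there it loses at most $\vartheta\leq2^{-(L-2)}\omega\leq\omega/N^2$.

(2) The matrix $G$ is the Gram matrix of the vectors $v_u=w_u(\mu_u,\gamma e_u)$, written in orthonormal coordinates. By the Sherman--Morrison formula,
\[
\frac{H_{uu}}{1-H_{uu}}=v_u^\top\Big(I+\sum_{u'\neq u}v_{u'}v_{u'}^\top\Big)^{-1}v_u.
\]
Halving $w_u$ divides this ratio by four, so it divides $H_{uu}$ by at most four. It does not decrease any other diagonal entry of $H$. Initially $G\succeq I$, so $H_{uu}\geq1/2>\tau$. Therefore $H_{uu}>\tau$ holds throughout. Since $H_{uu}\leq G_{uu}\leq4L^2w_u^2$, no weight falls below $\sqrt\tau/(2L)$. Each weight is thus halved $O(\log D)$ times. \qed

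\section{Proof of Theorem \ref{thm:safe}}\label{app:safe}

We use two standard facts. First, if $\zeta$ is a centered Gaussian vector and $K$ is a symmetric convex set, then $\Pr(b+\zeta\in K)\leq\Pr(\zeta\in K)$ for every $b$ \cite{anderson}. Second, a $\kappa$-Lipschitz function of a standard Gaussian vector falls $x$ or more below its mean with probability at most $e^{-x^2/(2\kappa^2)}$ \cite[Theorem 5.6]{blm}.

Put
\begin{equation}\label{eq:t}
\sigma\triangleq\sqrt m,\qquad t\triangleq\frac{q}{96F\sqrt{Lm}}\leq N.
\end{equation}
Then $\Lambda F/(2q)=5\sigma L/t$. We may assume $t\geq5\sigma L$, since otherwise there is nothing to prove. In particular $q\geq16mF$.

\medskip\noindent\textbf{Part I: Two estimates for a single mix}\medskip

Consider a mix of $q'\geq q$ ledgers, and let $G$ and $H$ be the final matrices in \eqref{eq:gram}. Then $G$ is positive definite, $\tau=m/q'\leq1/(16F)$, and $\tau<H_{uu}\leq4\tau$. Hence $\tr H\leq4m$. Write $R\triangleq(I+G)^{-1}=I-H$.

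\begin{lemma}\label{lem:sparse}
Suppose that $b\in\R^{q'}$ satisfies
\begin{equation}\label{eq:sparse}
|b^\top z|\leq t\sqrt{L\,|\supp z|\;z^\top Gz}\qquad\text{for all }z\in\R^{q'}.
\end{equation}
Then $\|Rb\|_\infty\leq2t\sqrt{5Lm\tau}$.
\end{lemma}

\begin{proof}
For $J\subseteq\{1,\dots,q'\}$, let $G_J$ be the corresponding principal submatrix, and let $K_J$ be $G_J^{-1}$ padded with zeros. Set $\det G_\varnothing=1$ and $K_\varnothing=0$. Draw $J$ with probability $\det G_J/\det(I+G)$. We use the known identity $\E K_J=R$ \cite{mutny}. To verify it, differentiate
\[
\det(I+G+xzz^\top)=\sum_J\det(G_J+xz_Jz_J^\top)
\]
at $x=0$. This gives $z^\top Rz=\E\,z^\top K_Jz$ for all $z$.

Fix $u$, and let $z^J\triangleq e_u-K_JGe_u$. This vector is supported on $J\cup\{u\}$. Using $K_JGK_J=K_J$ and $\tr(K_JG)=|J|$, we get
\[
\E z^J=Re_u,\qquad\E\,(z^J)^\top Gz^J=(G-GRG)_{uu}=H_{uu},\qquad\E|J|=\tr H.
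\]
By \eqref{eq:sparse} and the Cauchy--Schwarz inequality,
\[
|(Rb)_u|=|\E\,b^\top z^J|\leq t\sqrt{L(1+\tr H)H_{uu}}\leq t\sqrt{L\cdot5m\cdot4\tau}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:flat}
Let $b$ satisfy \eqref{eq:sparse}, let $\zeta\sim\mathcal N(0,G)$, and put $y=b+\zeta$. With probability at least $1-(2N+1)e^{-m/7}$,
\begin{equation}\label{eq:flat}
2F\|y\|_\infty\leq\|y\|_1.
\end{equation}
\end{lemma}

\begin{proof}
We first bound $\|y\|_1$ from below. Since $G\succeq H$, the vector $\zeta$ is distributed as the sum of $\zeta'\sim\mathcal N(0,H)$ and an independent Gaussian vector. Conditioning on the latter and applying Anderson's inequality gives
\[
\Pr\big(\|y\|_1\leq q'\sqrt\tau/4\big)\leq\Pr\big(\|\zeta'\|_1\leq q'\sqrt\tau/4\big).
\]
The mean of $\|\zeta'\|_1$ is at least $q'\sqrt{2\tau/\pi}$. As $H\preceq I$, this norm is a $\sqrt{q'}$-Lipschitz function of a standard Gaussian vector. So the last probability is at most
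\[
\exp\Big(-\tfrac12\big(\sqrt{2/\pi}-\tfrac14\big)^2q'\tau\Big)\leq e^{-m/7}.
\]

Next, $(R\zeta)_u$ has variance $(RGR)_{uu}=(H-H^2)_{uu}\leq4\tau$. Thus $\|R\zeta\|_\infty\leq2\sigma\sqrt\tau$, except with probability at most $2Ne^{-m/2}$.

Suppose that neither exceptional event occurs. Since $H$ is positive semidefinite, all its entries have absolute value at most $4\tau$. From $y=Hy+R\zeta+Rb$ and Lemma~\ref{lem:sparse},
\[
\|y\|_\infty\leq4\tau\|y\|_1+2\sigma\sqrt\tau+2t\sqrt{5Lm\tau}\leq4\tau\|y\|_1+6t\sqrt{Lm\tau}.
\]
By \eqref{eq:t}, the last term equals $q\sqrt\tau/(16F)$, which is at most $\|y\|_1/(4F)$. Also $4\tau\leq1/(4F)$. This proves \eqref{eq:flat}.
\end{proof}

\noindent\textbf{Part II: Choice of a potential}\medskip

Denote the sequence by $\mu^{(1)},\mu^{(2)},\dots$. The sequence and all lists in C3 are fixed before any random choice is made. For members of type C2 or C3, let $\tilde\mu^{(n)}$ be the convex combination before compression. For type C1, let $\tilde\mu^{(n)}=\mu^{(n)}$.

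Let $f(\mu)$ be the sum of the entries of $\mu$ outside the records $\{\xi^i:i\in S\}$, including $\mu(\bot)$. Let $g$ be a standard Gaussian vector with respect to $\langle\cdot,\cdot\rangle$, on the finitely many coordinates that occur. Define
\[
\Phi(\mu)\triangleq t\,f(\mu)-3\sigma\lev(\mu)+\langle g,\mu\rangle,\qquad\theta_n\triangleq\sigma(1+2n\gamma).
\]
Since $n\leq D^6$, we have $\theta_n\leq2\sigma$.

Suppose that $\mu^{(n)}=\Mix(\mu_1,\dots,\mu_{q'})$, with final weights $w_u$. Take further independent standard Gaussian variables $g_{n,1},\dots,g_{n,q'}$, and put
\begin{equation}\label{eq:y}
y_u\triangleq w_u\big(\Phi(\mu_u)+\gamma g_{n,u}-\theta_{n-1}-\gamma\sigma\big).
\end{equation}
Then $y=b+\zeta$, where $\zeta\sim\mathcal N(0,G)$ and $b_u=w_u\beta(\mu_u)$. Here $\beta$ is the deterministic linear function
\[
\beta(\nu)\triangleq t\,f(\nu)-3\sigma\lev(\nu)-(\theta_{n-1}+\gamma\sigma)\cdot(\text{sum of the entries of }\nu).
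\]
Its coefficients lie in $[-3\sigma L,t]$, so $|\beta(\nu)|\leq t\|\nu\|_1$.

To verify \eqref{eq:sparse}, let $z$ have $k$ nonzero entries, and put $\nu=\sum_uz_uw_u\mu_u$. By L2, level $h$ of $\nu$ has at most $k2^h$ nonzero entries. Applying the Cauchy--Schwarz inequality within each level and then across the $L$ levels yields
\[
\|\nu\|_1\leq\sqrt{kL}\,\|\nu\|_*\leq\sqrt{kL\,z^\top Gz}.
\]
Since $b^\top z=\beta(\nu)$, condition \eqref{eq:sparse} holds, and Lemma~\ref{lem:flat} applies to $y$.

For each $n$, consider the following requirements:
\begin{enumerate}
\item[(a)] $|\langle g,\mu^{(n)}\rangle|\leq\sigma\|\mu^{(n)}\|_*$ and $|\langle g,\mu^{(n)}-\tilde\mu^{(n)}\rangle|\leq\sigma\|\mu^{(n)}-\tilde\mu^{(n)}\|_*$;
\item[(b)] if $\mu^{(n)}$ is a mix, then $|g_{n,u}|\leq\sigma$ for all $u$, and the vector \eqref{eq:y} satisfies \eqref{eq:flat}.
\end{enumerate}
For a given $n$, they fail with probability at most
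\[
(4+2N)e^{-m/2}+(2N+1)e^{-m/7}\leq D^2e^{-m/7}.
\]
By \eqref{eq:param}, $D^8e^{-m/7}<1$. Hence some outcome satisfies (a) and (b) for all $n$. We fix such an outcome.

\medskip\noindent\textbf{Part III: The maximum principle}\medskip

We prove by induction that $\Phi(\mu^{(n)})\leq\theta_n$.

First, compression does not increase $\Phi$. Let $\omega=\lev(\mu^{(n)})-\lev(\tilde\mu^{(n)})$. Lemma~\ref{lem:ops}, requirement (a) and $t\leq N$ give
\[
\Phi(\mu^{(n)})-\Phi(\tilde\mu^{(n)})\leq\frac{t\omega}{N}-3\sigma\omega+2\sigma\omega\leq0.
\]
It remains to bound $\Phi(\tilde\mu^{(n)})$.

Under C1, both $f$ and $\lev$ vanish and the norm is one, so (a) gives $\Phi(\tilde\mu^{(n)})\leq\sigma$. Under C2, the bound follows from the induction hypothesis and linearity.

Under C3, the induction hypothesis and (b) give $y_u\leq0$ whenever $\mu_u$ is an earlier member. So at most $F$ entries of $y$ are positive, and \eqref{eq:flat} yields
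\[
\sum_uy_u=2\sum_u\max\{y_u,0\}-\|y\|_1\leq2F\|y\|_\infty-\|y\|_1\leq0.
\]
Dividing by $\sum_uw_u$ and using $|g_{n,u}|\leq\sigma$ in \eqref{eq:y}, we obtain $\Phi(\tilde\mu^{(n)})\leq\theta_{n-1}+2\gamma\sigma=\theta_n$. This completes the induction.

Finally, let $\mu$ be any member of the sequence. By (a) and L3,
\[
t\,f(\mu)=\Phi(\mu)+3\sigma\lev(\mu)-\langle g,\mu\rangle\leq2\sigma+3\sigma(L-1)+\sigma(2L-1)\leq5\sigma L.
\]
Therefore $f(\mu)\leq5\sigma L/t=\Lambda F/(2q)$. \qed

\section{Proof of Lemma \ref{lem:agree}}\label{app:agree}

We show by induction on $\ell$ that $|\bar a^i_\ell-\bar a^j_\ell|\leq\eta$ for all $i,j\in\B$. Assume this for all $\ell'<\ell$.

\emph{Benign messages are never discarded.} Once agent $i$ has stored $\bar a^i_{\ell'}$, every ledger that it holds after step $k$ satisfies
\begin{equation}\label{eq:lock}
|a_{\ell'}-\bar a^i_{\ell'}|\leq k\eta.
\end{equation}
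Indeed, this holds when the number is stored. It is preserved by mixing accepted copies and by taking midpoints, because compression leaves summaries unchanged. By the induction hypothesis, such a ledger passes the test of every benign agent at step $k+1$.

\emph{A phase halves the range.} Let $[\alpha^-,\alpha^+]$ be the range of the benign values at the start of a phase. Consider the nonempty subsets of $\B$ that are not $r$-reachable in $\mathcal G$. The set $\B$ is one of them. Among these sets, choose $T$ whose smallest starting value is largest, and call that value $\theta$.

The value of a benign lower copy never increases. It also stays at least $\alpha^-$, since the $F$ smallest accepted copies are omitted from each mix. Symmetrically, the value of a benign upper copy never decreases and stays at most $\alpha^+$.

Let $U$ be the set of benign agents whose lower copies currently have values above $\theta$. All starting values in $U$ exceed $\theta$. So if $U$ is nonempty, it is $r$-reachable by the choice of $T$. Some member then has at least $r-F$ benign in-neighbors outside $U$. Its accepted copy of rank $r-F$ has value at most $\theta$, so it leaves $U$ at the next step. No agent enters $U$, and thus $U$ is empty after $N$ steps.

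Let $U'$ be the set of benign agents whose upper copies currently have values below $\theta$. This set is disjoint from $T$. So if $U'$ is nonempty, it is $r$-reachable by robustness. The same argument shows that $U'$ is empty after $N$ steps.

The lower values therefore end in $[\alpha^-,\theta]$ and the upper values in $[\theta,\alpha^+]$. The midpoints lie in
\[
\Big[\frac{\alpha^-+\theta}2,\ \frac{\theta+\alpha^+}2\Big],
\]
a subinterval of half the original length. This argument uses only that the value of a mix is a convex combination of the input values. It thus also proves the statement on the scalar version.

\emph{Conclusion.} The values start in $[-1,1]$, so after $P$ phases their range has length at most $2^{1-P}\leq\eta$. This completes the induction. The algorithm takes $DPN\leq D^4$ steps. By \eqref{eq:lock}, the final benign summaries differ in each entry by at most $(2D^4+1)\eta\leq D^{-3}$. \qed

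\end{document}
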